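\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill$\Box$\end{trivlist}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}

\title{Saad's bound and convergent interior eigensolvers for Hermitian matrices with noncommuting absolute value preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be Hermitian, let $\sigma$ be a real shift that is not an eigenvalue, and let $T$ be a preconditioner scaled so that $2|A-\sigma I|^{-1}\le T\le 2\eta|A-\sigma I|^{-1}$. The constant $\eta$ is arbitrary, and $T$ need not commute with $A$. We show that the eigenvalues just above $\sigma$ correspond exactly to the extreme eigenvalues of an inverse-free Hermitian definite pencil with an explicit preconditioner. If the first eigenvalue above $\sigma$ is simple, with normalized gap $\delta$, this yields three results. The first is an extraction procedure with a Saad-type bound. For $200\le\eta\le\kappa(A-\sigma I)$ and $\delta\le1/2$, its worst-case constant is optimal up to an absolute factor among all methods that use the same data. The second is a monotone eigensolver without inner iterations, whose convergence factor is at most $1-\delta/(29\eta^2)$ once it has passed the second eigenvalue. The third is a restarted method that, with high probability, finds the eigenvector to accuracy $\varepsilon$ in $O(\eta\,\delta^{-1/2}\log(n/\varepsilon))$ products with $A$ and $T$.
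\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Extreme eigenvalues of an $n$-by-$n$ Hermitian matrix $A$ are extrema of the Rayleigh quotient. Much of the theory of preconditioned eigensolvers rests on this fact. The Rayleigh--Ritz procedure gives one-sided approximations, its eigenvector error is controlled by Saad's bound~\cite{Saad}, and preconditioned gradient iterations converge at a rate that depends only on a relative gap and the quality of the preconditioner~\cite{KN}.

Much less is known for eigenvalues near a shift $\sigma$ inside the spectrum. Assume that $S=A-\sigma I$ is nonsingular, and let the columns of $K$ form a basis of an $s$-dimensional trial subspace $\K$. Given a Hermitian positive definite (HPD) preconditioner $T$, the \emph{$T$-harmonic} Rayleigh--Ritz procedure of Vecharynski and Knyazev~\cite{PLHR} solves
\begin{equation}\label{eq:tharm}
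K^*STSKc=\xi K^*STKc
\end{equation}
and returns the pairs $(\sigma+\xi,Kc)$. For $T=I$ this is the harmonic procedure~\cite{Morgan}. Problem~\eqref{eq:tharm} is the extraction step of the preconditioned locally harmonic residual (PLHR) method~\cite{PLHR}. Its accuracy is understood when $T$ commutes with $A$.

\begin{theorem}[Vecharynski~\cite{V}]\label{thm:V}
Let $(\lambda,x)$ be an eigenpair of $A$, let $TA=AT$, and let $(\theta,y)$ be a $T$-harmonic Ritz pair. Then
\[
\sin\angle(x,y)\le\kappa(T^{1/2}S)\sqrt{1+\gamma^2/\hat\delta^2}\;\sin\angle(x,\K).
\]
Here $\kappa$ is the spectral condition number, $\gamma=\|PS^{-1}(I-P)\|$ for the orthogonal projector $P$ onto $T^{1/2}S\K$, and $\hat\delta$ is the minimum of $|(\lambda-\sigma)^{-1}-(\theta_j-\sigma)^{-1}|$ over the other $T$-harmonic Ritz values $\theta_j$.
\end{theorem}

Thus the ideal absolute value preconditioner $T=|S|^{-1}$ reduces the factor $\kappa(S)$ to $\kappa(S)^{1/2}$. Practical preconditioners, such as the multigrid scheme in~\cite{AV}, only approximate $|S|^{-1}$ and do not commute with $A$. For them, \eqref{eq:tharm} is non-Hermitian and can produce spurious values. For example, take $\sigma=0$ and
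\begin{equation}\label{eq:example}
A=\begin{pmatrix}1&0&0\\0&4/3&0\\0&0&-4/3\end{pmatrix},\quad
T=\begin{pmatrix}10&0&0\\0&15/2&6\\0&6&15/2\end{pmatrix},\quad
K=\begin{pmatrix}1&0\\0&2\\0&1\end{pmatrix}.
\end{equation}
The subspace contains the wanted eigenvector $(1,0,0)^T$. Yet the $T$-harmonic Ritz value closest to the shift is $4/5$, and its vector $(0,2,1)^T$ is orthogonal to the wanted one.

This leaves three questions. Can a noncommuting preconditioner deliver the gain predicted by Theorem~\ref{thm:V}? Is the condition number a defect of harmonic extraction, or does it affect every method? Can such a preconditioner give interior eigenvalues the convergence guarantees known for extreme ones? In this paper, we answer all three.

Throughout, $A$ and $\sigma$ are scaled so that $\|S^{-1}\|\le1$. If equality holds, then $\|S\|=\kappa(S)$. The eigenpairs $(\lambda_j,x_j)$ have orthonormal vectors and are ordered so that the numbers $\tau_j=1/(\lambda_j-\sigma)$ satisfy $\tau_1\ge\dots\ge\tau_n$. We assume $\tau_1>0$, so $\lambda_1$ is the first eigenvalue above $\sigma$. Eigenvalues below $\sigma$ are treated by changing the signs of $A$ and $\sigma$. We write
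\[
\delta_k=\tau_k-\tau_{k+1}\in[0,2],\qquad \delta=\delta_1,\qquad x=x_1 .
\]
These gaps depend on $A$ and $\sigma$, and not on $\K$. Our standing assumption on the preconditioner is
\begin{equation}\label{eq:T}
2|S|^{-1}\le T\le2\eta|S|^{-1},\qquad\eta\ge1 .
\end{equation}
Every HPD matrix satisfies~\eqref{eq:T} for some $\eta$ after scaling. The scaling requires a lower bound on the eigenvalues of $T|S|$, and a pessimistic bound only increases $\eta$. In~\eqref{eq:example}, $\eta=9$.

Our main result, Theorem~\ref{thm:pencil}, turns the interior eigenproblem into an extreme one for a Hermitian definite pencil of order $2n$. The pencil is applied using only $A$ and $T$, and $\diag(I,T)$ preconditions it with condition number at most $24\eta^2$. For $\delta>0$, this has the following consequences.
\begin{itemize}
\item An $s$-by-$s$ Hermitian problem yields a vector $z\in\K$ with
\begin{equation}\label{eq:saad}
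\sin\angle(x,z)\le\sqrt{14\,\eta\,\|S\|/\delta}\;\sin\angle(x,\K).
\end{equation}
In the norm induced by $|S|$, the factor $\|S\|$ disappears.
\item For $200\le\eta\le\|S\|$ and $\delta\le1/2$, no method that knows only $K$, $AK$ and $T$ can improve the worst-case constant in~\eqref{eq:saad} by more than an absolute factor.
\item An iteration that uses as many products per step as PLHR converges monotonically to one of the $\tau_k$. After it passes $\tau_2$, it converges to $\tau_1$ with factor at most $1-\delta/(29\eta^2)$.
\item A restarted variant finds $x$ to accuracy $\varepsilon$, with probability at least $1-p$, in $O(\eta\,\delta^{-1/2}\ln(n/(p\varepsilon)))$ products with $A$ and $T$. It needs no initial approximation.
\end{itemize}

Section~\ref{sec:main} constructs the pencil and proves~\eqref{eq:saad}. Section~\ref{sec:related} compares these results with earlier work. The lower bound is in Section~\ref{sec:lower}, and multiple and clustered eigenvalues are covered in Section~\ref{sec:mult}. Sections~\ref{sec:solver} and~\ref{sec:random} analyze the two eigensolvers. All results assume exact arithmetic. For Hermitian $G$ we write $G[y]=y^*Gy$, and $\|y\|_G=G[y]^{1/2}$ if $G$ is HPD.

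\section{A bound for paired Ritz vectors}\label{sec:main}

The harmonic procedure evaluates $S^{-1}[z]$ without inversion by requiring that $z=Sv$. We let $z$ and $v$ vary independently and use $T$ to penalize the difference $z-Sv$. For $u=(z,v)\in\C^n\times\C^n$, define
\[
H[u]=2\operatorname{Re}z^*v-S[v]-T[z-Sv],\qquad N[u]=\|z\|^2,
\]
and let $\rho(u)=H[u]/N[u]$ if $z\ne0$. With $E=S+STS$, the matrices that we need are
\[
H=\begin{pmatrix}-T&I+TS\\ I+ST&-E\end{pmatrix},\quad
N=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad
M=\begin{pmatrix}I&0\\0&T^{-1}\end{pmatrix}.
\]
Our algorithms apply $M^{-1}=\diag(I,T)$ and never $M$. The following lemma underlies all the upper bounds in the paper.

\begin{lemma}\label{lem:basic}
Assume~\eqref{eq:T}. For $u=(z,v)$, let $e=v-S^{-1}z$. Then
\begin{align}
&H[u]=S^{-1}[z]-E[e],\label{eq:id}\\
&|S|\le E\le3\eta|S|,\label{eq:E}\\
&M[u]\le2\|z\|^2+E[e],\label{eq:M}\\
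&\omega N-H\le LM\quad\text{for all }\omega\le2,\quad\text{where }L=12\eta^2.\label{eq:L}
\end{align}
\end{lemma}
\begin{proof}
Since $Se=Sv-z$, we have
\[
E[e]=S[e]+T[Se]=S[v]-2\operatorname{Re}z^*v+S^{-1}[z]+T[z-Sv],
\]
which is~\eqref{eq:id}. By~\eqref{eq:T}, $2|S|\le STS\le2\eta|S|$. Adding $-|S|\le S\le|S|$ gives~\eqref{eq:E}.

Inverting~\eqref{eq:T} gives $2T^{-1}\le|S|\le2\eta T^{-1}$. Also, $|S|[S^{-1}z]\le\|z\|^2$. Hence
\[
T^{-1}[v]\le\tfrac12|S|[e+S^{-1}z]\le|S|[e]+\|z\|^2\le E[e]+\|z\|^2,
\]
which proves~\eqref{eq:M}. Finally,
\[
(\omega N-H)[u]\le3\|z\|^2+3\eta|S|[v-S^{-1}z]\le(3+6\eta)\|z\|^2+12\eta^2T^{-1}[v],
\]
and $3+6\eta\le12\eta^2$.
\end{proof}

\begin{theorem}\label{thm:pencil}
Assume~\eqref{eq:T}. The finite eigenvalues of the pencil $H-\tau N$ are exactly $\tau_1,\dots,\tau_n$, with eigenvectors $u_j=(x_j,\tau_jx_j)$, and
\begin{equation}\label{eq:equiv}
\tfrac12M\le2N-H\le12\eta^2M .
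\end{equation}
Thus $Nu=\mu(2N-H)u$ is a Hermitian definite problem whose eigenvalues, in decreasing order, are $1/(2-\tau_1),\dots,1/(2-\tau_n)$, followed by $n$ zeros. In particular, $\tau_1=\max\rho(u)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:id}, the change of variables $(z,v)\mapsto(z,e)$ takes $H-\tau N$ to $\diag(S^{-1}-\tau I,-E)$ by congruence. Since $E$ is HPD, this identifies the eigenpairs. Moreover, $(2N-H)[u]\ge\|z\|^2+E[e]$, so~\eqref{eq:equiv} follows from~\eqref{eq:M} and~\eqref{eq:L}.
\end{proof}

The quality of $T$ affects only the constant in~\eqref{eq:equiv}. The eigenpairs are exact for every admissible $T$. Consequently, methods for extreme eigenvalues of definite pencils, such as LOBPCG~\cite{LOBPCG}, apply to the eigenvalues above $\sigma$ with the preconditioner $\diag(I,T)$.

We call the Rayleigh--Ritz procedure for $H-\tau N$ on $\K\times\K$ the \emph{paired} Rayleigh--Ritz procedure. Put $z=Kc$ and $C=K^*(I+ST)K$. The maximum
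\[
h(z)=\max_{v\in\K}H[(z,v)]
\]
is attained at $v=K(K^*EK)^{-1}Cc$. Eliminating $v$ leaves the $s$-by-$s$ Hermitian problem
\begin{equation}\label{eq:paired}
\big(C^*(K^*EK)^{-1}C-K^*TK\big)c=\omega K^*Kc,
\end{equation}
whose left-hand matrix represents the form $h$. Its solutions give the \emph{paired Ritz triples} $(\omega_j,z_j,v_j)$, where $\omega_1\ge\dots\ge\omega_s$ and the $z_j$ are orthonormal. The triple approximates $(\tau_j,x_j,\tau_jx_j)$. Only positive $\omega_j$ are used as eigenvalue approximations, through $\sigma+1/\omega_j$.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:T}, and let $\K$ be any nonzero subspace. Then $\omega_j\le\tau_j$ for all $j\le s$. In particular, if $\omega_j>0$, then $(\sigma,\sigma+1/\omega_j]$ contains at least $j$ eigenvalues of $A$.

Suppose also that $\delta>0$, and let
\[
\epsilon=\min_{y\in\K,\ \|y\|=1}\|(I-xx^*)y\|_{|S|}.
\]
Then the first triple $(\omega,z,v)=(\omega_1,z_1,v_1)$ satisfies
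\begin{equation}\label{eq:main}
\delta\sin^2\angle(x,z)\le\tau_1-\omega\le14\eta\epsilon^2,\qquad
\|v-\tau_1(x^*z)x\|_{|S|}\le\sqrt{\frac{56\eta}{\delta}}\;\epsilon,
\end{equation}
and bound~\eqref{eq:saad} holds.
\end{theorem}
\begin{proof}
By~\eqref{eq:id} and~\eqref{eq:E}, $h(z)\le S^{-1}[z]$ on $\K$. The Courant--Fischer theorem gives $\omega_j\le\tau_j$.

Let $y$ attain $\epsilon$, and put $f=(I-xx^*)y$ and $B=\tau_1I-S^{-1}$. Then $Bx=0$, $0\le B\le2I$, and $B$ commutes with $|S|$. The pair $(y,\tau_1y)$ lies in $\K\times\K$ and has $e=Bf$. Therefore,
\[
\tau_1-\omega\le B[f]+E[Bf]\le2\|f\|^2+12\eta|S|[f]\le14\eta\epsilon^2 .
\]
On the other hand, for every $u=(z,v)$ with $\|z\|=1$, identity~\eqref{eq:id} gives
\begin{equation}\label{eq:angle}
\tau_1-\rho(u)=B[z]+E[e]\ge\delta\sin^2\angle(x,z)+E[e].
\end{equation}
This proves the first part of~\eqref{eq:main}. Next, $v-\tau_1(x^*z)x=e+S^{-1}(I-xx^*)z$. The squared $|S|$-norm of this vector is at most $2E[e]+2\sin^2\angle(x,z)$. By~\eqref{eq:angle} and $\delta\le2$, this does not exceed $4(\tau_1-\omega)/\delta$. Finally, $\epsilon^2\le\|S\|\sin^2\angle(x,\K)$, which yields~\eqref{eq:saad}.
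\end{proof}

For bounded $\eta$, bound~\eqref{eq:saad} has the factor $\kappa(S)^{1/2}$ that Theorem~\ref{thm:V} gives for the exact $T=|S|^{-1}$. Without preconditioning, we can take $T=2I$ and $\eta=\|S\|$, and the factor becomes $\kappa(S)$. No separation of Ritz values is assumed. In example~\eqref{eq:example}, $\epsilon=0$, so the procedure returns the exact eigenpair.

Assumption~\eqref{eq:T} holds uniformly in a standard setting. Let $S=S_0+V$, where $S_0\ge I$ and $\|V\|\le\beta$, as for a discretized Schr\"odinger operator with a bounded potential. Then $\|Sy\|\le(1+\beta)\|S_0y\|$ and $\|S_0y\|\le(1+\beta)\|Sy\|$ for all $y$. Since the square root is operator monotone,
\[
(1+\beta)^{-1}S_0\le|S|\le(1+\beta)S_0 .
\]
A preconditioner for $S_0$ with condition number $\eta_0$ can thus be scaled to satisfy~\eqref{eq:T} with $\eta=(1+\beta)^2\eta_0$. If $\eta_0$ is mesh independent, so is $\eta$, provided that $\sigma$ stays at a fixed distance from the discrete spectra.

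\section{Related work}\label{sec:related}

A priori bounds for harmonic Ritz vectors were obtained by Jia~\cite{Jia}, Vecharynski~\cite{V} and Wu~\cite{Wu}. Wu extends the unpreconditioned bound of~\cite{V} to non-Hermitian matrices, with the same factor $\kappa(S)$. Shao's randomized Rayleigh--Ritz procedure~\cite{Shao} needs no separation of Ritz values and applies to any simple eigenpair of a general matrix. Its constant grows linearly with $\|A-\lambda I\|$. Among these works, only~\cite{V} treats a preconditioner in the extraction, and it assumes commutativity. Section~\ref{sec:lower} shows that linear growth cannot be avoided without a preconditioner. We note that Theorem~\ref{thm:V} also covers $T=S^{-2}$, for which its condition number equals one. Our bounds do not recover that case.

The closest precursor of identity~\eqref{eq:id} is Goerisch's version of Lehmann's eigenvalue bounds; see~\cite{Beattie,ZM}. There, a quadratic form of the inverse of a positive definite operator is bounded from one side with the help of auxiliary vectors, so that inexact solves still give valid enclosures. We use this idea for the indefinite $S^{-1}$. The use of a scaled preconditioner to make an indefinite problem definite goes back to the work of Bramble and Pasciak on saddle point systems~\cite{BP}. What we add is to treat the auxiliary vector as part of the eigenvector of a linear pencil, and to prove the equivalence~\eqref{eq:equiv}, which makes this pencil suitable for iteration.

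For interior eigensolvers, the convergence theorem used to motivate PLHR in~\cite{PLHR} concerns an idealized iteration in which the eigenvalue is known. The analysis of the related PLMR method in~\cite[Theorem~4.2]{PLMR} is local. It assumes that the extraction is quasi-optimal and that the search space is large enough to solve a correction equation to a small tolerance. The two-level method of Liang and Xu~\cite{LX} is designed for elliptic operators and a Schwarz preconditioner. We are not aware of an earlier convergence rate for an interior eigensolver that has no inner iterations and allows an HPD preconditioner of arbitrary quality.

Theorem~\ref{thm:solver} below is an interior counterpart of the Knyazev--Neymeyr estimate~\cite{KN} and has the same form. The cycles in Section~\ref{sec:random} are those of the preconditioned Lanczos and inverse-free Krylov methods~\cite{MS,GY}, applied to our pencil. The gap-free estimate there follows the approach of Kuczy\'nski and Wo\'zniakowski~\cite{KW}. We include the proofs, in particular because $N$ is singular and our random vector is not isotropic in the $M$-inner product.

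\section{A lower bound for all extraction methods}\label{sec:lower}

By an \emph{extraction rule} we mean any map, possibly randomized, that takes $K$, $AK$, $\sigma$ and the entire matrix $T$, and returns a nonzero vector $y\in\C^n$. The rule may also know the parameters $\eta$, $\kappa_0$ and $\delta_0$ below. This class contains the standard, harmonic, $T$-harmonic, refined, randomized and paired procedures, combined with any criterion that selects one vector from these data.

\begin{theorem}\label{thm:lower}
Let $200\le\eta\le\kappa_0$ and $0<\delta_0\le1/2$. Suppose that an extraction rule satisfies
\[
\mathbb{E}\sin\angle(x,y)\le\Gamma\sin\angle(x,\K)
\]
for all two-dimensional $\K\subset\C^4$ and all $A$, $T$ such that $\sigma=0$, $\tau_1=\|S^{-1}\|=1$, $\|S\|\le\kappa_0$, $\delta\ge\delta_0$, and~\eqref{eq:T} holds. Then
\[
\Gamma\ge\frac1{80}\sqrt{\frac{\eta\,\kappa_0}{\delta_0}} .
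\]
\end{theorem}
\begin{proof}
We construct two admissible matrices that give the same data. Put
\[
\ell=\kappa_0/2,\qquad f=100\kappa_0/\eta,\qquad b=2\sqrt{\delta_0f},
\]
so that $100\le f\le\ell$ and $b^2\le2f$. Let $L_+=\diag(\ell,-f)$, $L_-=\diag(-f,\ell)$, and
\[
R=b\begin{pmatrix}t&1\\-t&1\end{pmatrix},\qquad
A_\pm=I+\begin{pmatrix}R^*R/\ell&R^*\\R&L_\pm\end{pmatrix}.
\]
Let $K$ consist of the first two columns of $I$, and let $T=18D^{-1}$ with $D=\diag(1,1,f,f)$. Then $A_+K=A_-K$. Both matrices have the eigenvalue $1$, with eigenvectors
\[
x_+=(1,\,t,\,-2bt/\ell,\,0)^T,\qquad x_-=(1,\,-t,\,0,\,2bt/\ell)^T .
\]

We check admissibility at $t=0$ with strict inequalities, so that it persists for small $t$. At $t=0$ the two matrices differ by a permutation that fixes $D$, and it suffices to consider $A=A_+$. The first coordinate vector is an eigenvector. The other eigenvalues are $1+\nu$, where $\nu$ is an eigenvalue of
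\begin{equation}\label{eq:arrow}
\begin{pmatrix}2b^2/\ell&b&b\\b&\ell&0\\b&0&-f\end{pmatrix}.
\end{equation}
These satisfy $\nu_-<-f<\nu_0<\ell<\nu_+$. The middle one is the zero of
\[
\psi(\nu)=\frac{2b^2}{\ell}-\nu-\frac{b^2}{\ell-\nu}+\frac{b^2}{f+\nu},
\]
which decreases on $(-f,\ell)$. We have $\psi(2\delta_0)\ge b^2/(f+2\delta_0)-2\delta_0>0$ and $\psi(4)<b^2/\ell+b^2/f-4\le0$. Hence $2\delta_0<\nu_0<4$. It follows that all eigenvalues other than $1$ have modulus greater than $1$, and $\delta=\nu_0/(1+\nu_0)>\delta_0$. Also, $\|A\|\le1+\ell+\sqrt2\,b\le5\ell/4<\kappa_0$.

To verify~\eqref{eq:T}, let $y_0$ and $y_\pm$ be the unit eigenvectors of $A$ for $1+\nu_0$ and $1+\nu_\pm$. The vector $y_0$ is proportional to $(0,1,b/(\nu_0-\ell),b/(\nu_0+f))^T$, so
\[
D[y_0]\le1+2f^2\big((\ell-4)^{-2}+f^{-2}\big)<5.2 .
\]
Since $D[y_\pm]\le f$ and $|1+\nu_\pm|\ge f-1$, we get
\[
\tr(D|A|^{-1})<1+5.2+2f/(f-1)<9 .
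\]
By the first row of~\eqref{eq:arrow}, the second entry of $y_\pm$ has modulus at most $\sqrt2\,b/(|\nu_\pm|-4)$. As $|\nu_\pm|\ge f\ge100$,
\[
|1+\nu_\pm|\,D^{-1}[y_\pm]\le\frac{4f(|\nu_\pm|+1)}{(|\nu_\pm|-4)^2}+\frac{5\ell}{4f}<5+\frac{5\ell}{4f}.
\]
Therefore $\tr(D^{-1}|A|)<1+5+10+5\ell/(2f)<19\ell/f$. For HPD matrices, $P\le\tr(Q^{-1}P)\,Q$. The two trace bounds thus give $D/9<|A|<19(\ell/f)D$, and so
\[
2|A|^{-1}<T<342(\ell/f)|A|^{-1}<2\eta|A|^{-1}.
\]

Hence both $A_\pm$ are admissible for small $t>0$, and the output $y$ has the same distribution for both. The sine of the angle is a metric on lines. Since $\sin\angle(x_\pm,\K)\le2bt/\ell$, we obtain
\[
2t+o(t)\le\sin\angle(x_+,x_-)\le\mathbb{E}\sin\angle(x_+,y)+\mathbb{E}\sin\angle(x_-,y)\le4\Gamma bt/\ell .
\]
Letting $t\to0$ gives $\Gamma\ge\ell/(2b)=\sqrt{\eta\kappa_0/\delta_0}\,/80$.
\end{proof}

In this range of parameters, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the best possible constant up to an absolute factor. It is governed by the geometric mean of $\kappa(S)$ and $\eta$. Taking $\eta=\kappa_0$ shows that a rule that uses no preconditioner has $\Gamma\ge\kappa_0/(80\sqrt{\delta_0})$. The dependence on the condition number found in~\cite{V} is therefore a property of the extraction problem itself.

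\section{Extension to invariant subspaces}\label{sec:mult}

If $\lambda_1$ is multiple or belongs to a cluster, then $\delta$ is zero or small. The next theorem needs only a gap after the first $k$ eigenvalues. Let $X=[x_1,\dots,x_k]$ and $\Omega=\diag(\tau_1,\dots,\tau_k)$.

\begin{theorem}\label{thm:mult}
Assume~\eqref{eq:T} and $\delta_k>0$. Let $F$ be any matrix such that $X^*F=0$ and the columns of $X+F$ lie in $\K$, and put $\epsilon=\|\,|S|^{1/2}F\|_F$. Then $Z=[z_1,\dots,z_k]$ and $V=[v_1,\dots,v_k]$ satisfy
\begin{gather*}
\delta_k\|(I-XX^*)Z\|_F^2\le\sum_{j=1}^k(\tau_j-\omega_j)\le14\eta\epsilon^2,\\
\|\,|S|^{1/2}(V-X\Omega X^*Z)\|_F\le\sqrt{56\eta/\delta_k}\;\epsilon .
\end{gather*}
\end{theorem}
\begin{proof}
Let $Y=X+F$ and $R=Y\Omega-S^{-1}Y=F\Omega-S^{-1}F$. Then $\|\,|S|^{1/2}R\|_F\le2\epsilon$. By~\eqref{eq:id}, for every $c\in\C^k$,
\[
h(Yc)\ge H[(Yc,Y\Omega c)]=(\Omega+F^*S^{-1}F-R^*ER)[c].
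\]
Put $\Phi=(Y^*Y)^{-1}=(I+F^*F)^{-1}$. By Ky Fan's principle, $\omega_1+\dots+\omega_k$ is at least the trace of $h$ on the range of $Y$. Hence
\[
\sum_{j=1}^k(\tau_j-\omega_j)\le\tr((I-\Phi)\Omega)-\tr(\Phi F^*S^{-1}F)+\tr(\Phi R^*ER).
\]
Since $0\le I-\Phi\le F^*F$ and $0\le\Phi\le I$, each of the first two terms is at most $\|F\|_F^2\le\epsilon^2$. The third is at most $12\eta\epsilon^2$ by~\eqref{eq:E}.

For the lower bound, let $p_i=\|Z^*x_i\|^2\in[0,1]$. These numbers sum to $k$, so $\sum_{i\le k}(1-p_i)=\sum_{i>k}p_i=\|(I-XX^*)Z\|_F^2$. With $e_j=v_j-S^{-1}z_j$, identity~\eqref{eq:id} gives
\begin{align*}
\sum_{j=1}^k(\tau_j-\omega_j)&=\sum_{i\le k}\tau_i(1-p_i)-\sum_{i>k}\tau_ip_i+\sum_{j=1}^kE[e_j]\\
&\ge\delta_k\|(I-XX^*)Z\|_F^2+\sum_{j=1}^kE[e_j].
\end{align*}
The columns of $V-X\Omega X^*Z$ are $e_j+S^{-1}(I-XX^*)z_j$. The last claim now follows as in Theorem~\ref{thm:main}.
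\end{proof}

If no nonzero vector in the range of $X$ is orthogonal to $\K$, then $F$ can be chosen so that its singular values are the tangents of the principal angles between the two subspaces. This gives
\[
\|\sin\Theta(X,Z)\|_F\le\sqrt{14\eta\|S\|/\delta_k}\;\|\tan\Theta(X,\K)\|_F .
\]

\section{A bound for a locally optimal eigensolver}\label{sec:solver}

Choose any $v\ne0$, scale it so that $z=Sv$ is a unit vector, and put $\omega=\rho((z,v))$. Then $\omega=S^{-1}[z]\in[\tau_n,\tau_1]$. A step of our iteration forms
\begin{equation}\label{eq:iter}
r=z-Sv,\qquad\K\supseteq\spn\{z,\ v,\ Tr,\ TSTr\},
\end{equation}
and replaces $(\omega,z,v)$ by the first paired Ritz triple $(\omega',z',v')$ of $\K$. The previous $z$ and $v$ may be added to $\K$, as in LOBPCG and PLHR. If the images of the basis vectors under $S$, $T$ and $TS$ are stored, a step takes two products with $A$ and four with $T$. These are the counts for PLHR~\cite{PLHR}. The step does not use $\eta$ or any gap.

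\begin{theorem}\label{thm:solver}
Assume~\eqref{eq:T}. The values $\omega$ generated by~\eqref{eq:iter} are nondecreasing and converge to one of $\tau_1,\dots,\tau_n$. If $\tau_{k+1}<\omega\le\tau_k$, then
\begin{equation}\label{eq:rate}
\frac{\tau_k-\omega'}{\omega'-\tau_{k+1}}\le\Big(1-\frac{\delta_k}{29\eta^2}\Big)\frac{\tau_k-\omega}{\omega-\tau_{k+1}} .
\end{equation}
In particular, if $\omega>\tau_2$, then the vector $z^{(i)}$ obtained after $i$ further steps satisfies
\[
\sin^2\angle(x,z^{(i)})\le\Big(1-\frac{\delta}{29\eta^2}\Big)^i\,\frac{\tau_1-\omega}{\omega-\tau_2}.
\]
\end{theorem}
\begin{proof}
Let $u=(z,v)$. Since $u\in\K\times\K$, we have $\omega'\ge\omega$. Put $g=(H-\omega N)u$. A direct calculation gives
\[
M^{-1}g=(v-Tr-\omega z,\ Tr+TSTr)\in\K\times\K .
\]
Let $\gamma^2=M^{-1}[g]$, $a=\tau_k-\omega$ and $b=\omega-\tau_{k+1}$. We may assume $a>0$.

We first show that $\gamma^2\ge ab/2$. Let $B=S^{-1}-\omega I$ and $Q=\frac12\|Bz\|^2+E[e]$. Consider the vector $q$ whose $(z,e)$-coordinates are $(\frac12Bz,-e)$. By~\eqref{eq:id}, $q^*g=Q$, and by~\eqref{eq:M}, $M[q]\le Q$. The Cauchy--Schwarz inequality gives $\gamma^2\ge Q$. The matrix $B$ has no eigenvalue in $(-b,a)$, so $(B-aI)(B+bI)\ge0$. Moreover, $B[z]=E[e]$ by~\eqref{eq:id}, and $b\le2$. Hence
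\[
\|Bz\|^2\ge ab+(a-b)B[z]\ge ab-2E[e],
\]
and $\gamma^2\ge Q\ge ab/2$.

Now take $\tilde u=u+L^{-1}M^{-1}g\in\K\times\K$. Since $(H-\omega N)[u]=0$, inequality~\eqref{eq:L} and $N\le M$ give
\[
(H-\omega N)[\tilde u]\ge\frac{2\gamma^2}{L}-\frac{\gamma^2}{L}=\frac{\gamma^2}{L},\qquad
N[\tilde u]\le\Big(1+\frac\gamma L\Big)^2 .
\]
Here $N[\tilde u]>0$, because $H\le0$ on the null space of $N$. The function $\gamma/(1+\gamma/L)$ is increasing, and $ab\le1$ because $a+b\le2$. Therefore,
\begin{equation}\label{eq:logistic}
\omega'-\omega\ge\frac{\gamma^2}{L(1+\gamma/L)^2}\ge\frac{ab}{24\eta^2\big(1+1/(12\sqrt2)\big)^2}\ge\frac{ab}{27\eta^2}.
\end{equation}
With $\alpha=1/(27\eta^2)$, the left-hand side of~\eqref{eq:rate} is thus at most
\[
\frac{a(1-\alpha b)}{b(1+\alpha a)}=\frac ab\Big(1-\frac{\delta_k}{27\eta^2+a}\Big),
\]
and $a\le2$ gives~\eqref{eq:rate}.

The values $\omega$ are bounded by $\tau_1$, so they converge. By~\eqref{eq:logistic}, the limit cannot lie strictly between two consecutive $\tau_j$. The last claim follows from~\eqref{eq:rate} with $k=1$ and from~\eqref{eq:angle}, since every iterate has $\omega-\tau_2\le\delta$.
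\end{proof}

The rate depends on $\eta$ and the gap, and not otherwise on $n$ or $\|A\|$. As in the theory for extreme eigenvalues, Theorem~\ref{thm:solver} does not exclude convergence to some $\tau_k<\tau_1$. The next section removes this restriction and replaces $\eta^2/\delta$ by its square root.

\section{A bound for random starting vectors}\label{sec:random}

Let $u$ be the current pair, initialized as in Section~\ref{sec:solver}, and let $\omega=\rho(u)$. Put
\[
W=M^{-1}(H-\omega N).
\]
A \emph{cycle of length $m$ from $u_0$} replaces $u$ by a maximizer of $\rho$ on
\[
\spn\{u,\ u_0,\ Wu_0,\ \dots,\ W^mu_0\}.
\]
It takes $O(m)$ products with $A$ and $T$. In a \emph{random} cycle, $u_0=(\xi,0)$, where $\xi$ is drawn independently and uniformly from the unit sphere of $\C^n$. In a \emph{local} cycle, $u_0=u$.

Let $m_j=\lceil2^{j/2}\rceil$. Round $j=0,1,\dots$ of the restarted method performs one random cycle of length $m_j$, and then local cycles of lengths $m_0,m_1,\dots,m_j$. The method does not use $\eta$ or $\delta$. It does rely on the normalization $\|S^{-1}\|\le1$, and hence on a lower bound for the distance from $\sigma$ to the spectrum.

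\begin{lemma}\label{lem:cycle}
Assume~\eqref{eq:T}. Let $\Delta=\tau_1-\omega$, and let $\Delta'$ be its value after a cycle of length $m\ge1$.
\begin{enumerate}
\item[(a)] For a random cycle and $0<q<1$, with probability at least $1-q$,
\[
\Delta'\le\Delta/3+2\eta^2\ln^2(36n/q)/m^2 .
\]
\item[(b)] For a local cycle, if $\delta>0$ and $\Delta\le\delta/2$, then
\[
\Delta'\le16\Delta\Big(\Delta/\delta+\exp\big(-m\sqrt\delta/(5\eta)\big)\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Delta'\le\Delta$, we may assume $0<\Delta\le2$. In this proof, norms and angles of pairs refer to the $M$-inner product, in which $W$ is self-adjoint. Let $w(y)=(H-\omega N)[y]/M[y]$. Let $\varphi$ be the largest eigenvalue of $W$, with unit eigenvector $y_*=(z_*,v_*)$. By~\eqref{eq:L} and $H\le\tau_1N$, the spectrum of $W$ lies in $[-L,\Delta]$.

Let $y_1$ be $(x,\tau_1x)$ scaled to unit length. Since $T^{-1}[\tau_1x]\le\tau_1/2\le1/2$,
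\begin{equation}\label{eq:phi}
N[y_1]\ge2/3,\qquad\varphi\ge w(y_1)=\Delta N[y_1]\ge2\Delta/3 .
\end{equation}
For a unit vector $y$ in the search space with $w(y)>0$, we have
\begin{equation}\label{eq:gain}
\Delta-\Delta'\ge\rho(y)-\omega=w(y)/N[y]\ge w(y).
\end{equation}
The inequality $\Delta-\Delta'\ge w(y)$ also holds, trivially, if $w(y)\le0$.

(a) Let $e_*=v_*-S^{-1}z_*$. As $w(y_*)>0$, identity~\eqref{eq:id} gives $E[e_*]\le\Delta\|z_*\|^2\le2\|z_*\|^2$. Then~\eqref{eq:M} gives $\|z_*\|^2\ge1/4$. The unit vector $u_0$ has a component of modulus $c=|\xi^*z_*|$ along $y_*$, and
\[
\mathbb{P}\big(c^2<q/(4n)\big)\le1-(1-q/n)^{n-1}\le q .
\]
Assume $c^2\ge q/(4n)$. With $L'=14\eta^2$, the spectrum of $W$ lies in $[\varphi-L',\varphi]$. Put
\[
\vartheta=\frac{\operatorname{arsinh}(1/c)}{2m+1},\qquad\zeta=L'\sinh^2\vartheta,
\]
and define a polynomial $P$ of degree $m$ by
\[
P(\varphi-\zeta-L'\sin^2\alpha)=\frac{\sin(2m+1)\alpha}{\sin\alpha}.
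\]
The function $(t-\varphi+\zeta)P(t)^2$ is at least $-L'$ on the spectrum of $W$. At $t=\varphi$, which corresponds to $\alpha=\mathrm{i}\vartheta$, it equals $L'/c^2$. Expanding $u_0$ in eigenvectors of $W$, we find that $y=P(W)u_0$ has $w(y)\ge\varphi-\zeta$. Hence
\[
\varphi-w(y)\le L'\min\{\sinh^2\vartheta,1\}\le2L'\vartheta^2\le\frac{7\eta^2\ln^2(3/c)}{m^2}\le\frac{2\eta^2\ln^2(36n/q)}{m^2}.
\]
The claim follows from~\eqref{eq:phi} and~\eqref{eq:gain}.

(b) We have $\omega-\tau_2\ge\delta/2$. For pairs $y=(z,v)$ with $z\perp x$, relations~\eqref{eq:id} and~\eqref{eq:M} give
\[
(H-\omega N)[y]\le-\tfrac\delta2\|z\|^2-E[e]\le-\tfrac\delta4M[y].
\]
These pairs form a hyperplane, so all eigenvalues $w_i$ of $W$ other than $\varphi$ lie in $[-L,-\delta/4]$. Let $c_*$ and $c_i$ be the coefficients of $u$ in an orthonormal eigenbasis. Since $w(u)=0$ and $\varphi\le\delta/2$,
\[
\sum_i|w_i||c_i|^2=\varphi|c_*|^2,\qquad\sum_i|c_i|^2\le2|c_*|^2 .
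\]
Let $P$ be the Chebyshev polynomial of degree $m$ for $[-L,-\delta/4]$, and put $G=P(\varphi)>1$. As $\operatorname{arcosh}(1+t)\ge\sqrt t$ on $[0,1]$,
\[
G\ge\cosh\big(m\operatorname{arcosh}(1+\delta/(2L))\big)\ge\tfrac12\exp\big(m\sqrt\delta/(5\eta)\big).
\]
The unit vector $y$ proportional to $P(W)u$ satisfies
\[
w(y)\ge\varphi\,\frac{G^2-1}{G^2+2},\qquad\sin\angle(y,y_*)\le\frac{\sqrt2}{G}.
\]
Also, $Wy_1=\Delta M^{-1}Ny_1$ has norm at most $\Delta$, so $\sin\angle(y_1,y_*)\le4\Delta/\delta$. After a choice of phases,
\[
\|y-y_1\|_M\le d:=2/G+4\sqrt2\,\Delta/\delta .
\]
Thus $N[y]^{1/2}\le N[y_1]^{1/2}+d$, and~\eqref{eq:phi} gives $N[y_1]/N[y]\ge1-\sqrt6\,d$. By~\eqref{eq:phi} and~\eqref{eq:gain},
\[
\Delta-\Delta'\ge\Delta\,\frac{G^2-1}{G^2+2}\,\frac{N[y_1]}{N[y]}\ge\Delta\Big(1-\frac3G-\sqrt6\,d\Big).
\]
Hence $\Delta'\le\Delta(8/G+14\Delta/\delta)$, which implies (b).
\end{proof}

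\begin{theorem}\label{thm:random}
Assume~\eqref{eq:T}. There are absolute constants $C_1$ and $C_2$ with the following property. Fix $0<p\le1/2$ and an integer $J\ge0$, and let $m=2^{J/2}$. Rounds $0,\dots,J$ take $O(m)$ products with $A$ and $T$. With probability at least $1-p$, they produce a pair $u=(z,v)$ with
\begin{equation}\label{eq:gapfree}
0\le\tau_1-\rho(u)\le C_1\eta^2\ln^2(n/p)/m^2 .
\end{equation}
If, in addition, $\delta>0$ and $m\ge C_2\,\eta\,\delta^{-1/2}\ln(n/p)$, then on the same event
\begin{equation}\label{eq:fast}
\sin^2\angle(x,z)\le\frac{\tau_1-\rho(u)}{\delta}\le\exp\Big(-\frac{m\sqrt\delta}{5\eta}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The cycle lengths grow geometrically, which gives the cost. Let $\Delta_j$ be the error after the random cycle of round $j$, and put $\Delta_{-1}=2$. Apply Lemma~\ref{lem:cycle}(a), conditionally on the earlier cycles, with $q_j=2^{j-J-1}p$. These probabilities sum to less than $p$, and local cycles do not increase the error. So, with probability at least $1-p$,
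\[
\Delta_j\le\Delta_{j-1}/3+2^{1-j}\eta^2\ln^2(36n/q_j),\qquad j=0,\dots,J .
\]
It follows that
\[
\Delta_J\le\frac{2}{3^{J+1}}+\frac{2\eta^2}{2^J}\sum_{i\ge0}\Big(\frac23\Big)^i\big(\ln(36n/p)+(i+1)\ln2\big)^2,
\]
which proves~\eqref{eq:gapfree}.

Take $C_2=\sqrt{C_1}\exp(9/2)$, so that $\Delta_J/\delta\le\exp(-9)$. Let $\delta t_i$ be the error after the local cycle of length $m_i$ in round $J$, and put $b_i=2^{i/2}\sqrt\delta/(5\eta)$. We show by induction that $t_i\le\exp(-b_i)$. If $b_i\le9$, which includes $i=0$, this follows from monotonicity. Otherwise $b=b_{i-1}>6.3$, and Lemma~\ref{lem:cycle}(b) gives
\[
t_i\le32\exp(-2b)\le\exp(-\sqrt2\,b)=\exp(-b_i).
\]
The case $i=J$, together with~\eqref{eq:angle}, is~\eqref{eq:fast}.
\end{proof}

Thus $\sin\angle(x,z)\le\varepsilon$ is reached in $O(\eta\,\delta^{-1/2}\ln(n/(p\varepsilon)))$ products. For comparison, the standard estimates for shift-and-invert Lanczos with inner preconditioned MINRES solves give $\eta\,\delta^{-1/2}$ times a product of two logarithms, one from each loop.

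No polynomial filter improves the exponent in~\eqref{eq:fast} by more than a constant factor, even for a scalar preconditioner. To see this, let $\sigma=0$, $\lambda_1=1$, $T=2I$, $\eta\ge3$ and $\delta_0\le1/2$. Allow the other eigenvalues to lie anywhere in $\Sigma=\{t:1+2\delta_0\le|t|\le\eta\}$, so that~\eqref{eq:T} holds and $\delta\ge\delta_0$. Write a polynomial of degree $m$ as $P(t)=P_0(t^2)+tP_1(t^2)$. Both $|P_0|$ and $|P_1|$ are bounded by $\max_\Sigma|P|$ on $[(1+2\delta_0)^2,\eta^2]$. The extremal property of Chebyshev polynomials then gives
\[
|P(1)|\le2\exp\big(O(m\sqrt{\delta_0}/\eta)\big)\max_\Sigma|P| .
\]
Unlike Theorem~\ref{thm:lower}, this observation concerns polynomial filters only.

\end{document}
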